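\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{On the trade-off between time and tasks\\ in continual single-index learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continual single-index learning, $T$ tasks of $n$ rounds arrive in sequence. They share an index in $\R^d$, and each has its own Lipschitz link. We determine how much computation this problem requires. For an index in the unit $\ell_p$-ball, $1\le p\le2$, a gradient-based strategy reaches compound regret $O(\eps)$ on arbitrary data once $n\ge\eps^{-2}$ and $nT\ge\eps^{-12}$. Its time per round is
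\[
d\cdot\exp\Big(O\big(\eps^{-p}(\log nT)^{-p/2}+\eps^{-2p/(p+2)}\big)\Big).
\]
Thus more tasks lower the exponent of the running time. The exponent for $p=2$ remains valid, up to logarithmic factors, when the index is computed by a norm-bounded neural network of any fixed depth and any width. The trade-off is optimal up to a constant factor in the exponent for statistical-query algorithms, and up to a logarithmic factor for all algorithms under a hardness assumption for sparse noisy parities.
\end{abstract}

\section{Introduction}

A continual learner meets tasks one after another and tries to profit from what they have in common. In the usual model the tasks share a representation, and each puts its own predictor on top of it \cite{baxter,amp}. Mai \cite{mai} studied the case where the representation is a single index $\theta^\top x$ and the task-specific predictor is a Lipschitz link. Exponentially weighted aggregation (EWA) over all indices has vanishing regret in this model, with no assumption on how the data are generated. However, running it on a grid takes time exponential in the dimension. That paper closes by asking for a more efficient algorithm, for instance one based on gradients.

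Computation is the main issue here. With unlimited time, a single task can already be learned with regret $O(n^{-1/2}\log^{3/2}n)$ in any dimension \cite{rst}, and no amount of transfer beats $n^{-1/2}$. So transfer saves at most a logarithm in regret. The question is how much time it can save.

For one task, efficient methods are known for monotone links with well-specified or Gaussian data \cite{isotron,wzdd}. For arbitrary data and a Euclidean bound on the index, there are two known ways to reach accuracy $\eps$. Exhaustive search uses $\mathrm{poly}(1/\eps)$ examples and time $\exp(\tilde O(\eps^{-2}))$ \cite{bds,zlwj}. Kernel methods use $\exp(\tilde O(1/\eps))$ time and as many examples \cite{sss,gkkt}, far more than a short task provides. Shalev-Shwartz, Shamir and Tromer \cite{sst} drew attention to this pair of isolated points, for sigmoidal links, and proposed to study the whole curve of time against sample size. For networks with $D$ hidden layers, the two exponents grow to about $\eps^{-2(D+1)}$ \cite{zlwj} and $\eps^{-D}$ \cite{gkkt}.

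In this paper we find the curve, and we show that it depends on the \emph{total} number of examples $N=nT$, even when every task has the minimal length $\eps^{-2}$ and its own link. The logarithm of the time per round of our strategy has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
shared index & as $N$ grows & for large $N$\\ \hline
linear, $\|\theta\|_1\le1$, as in \cite{mai} & $1/(\eps\sqrt{\log N})$ & $\eps^{-2/3}$\\
linear, $\|\theta\|_2\le1$ & $1/(\eps^2\log N)$ & $\eps^{-1}$\\
network of fixed depth, up to $\mathrm{polylog}(1/\eps)$ & $1/(\eps^2\log N)$ & $\eps^{-1}$
\end{tabular}
\end{center}
In particular, polynomial time gives regret $O(n^{-1/2}+(\log nT)^{-3/2})$ in the setting of \cite{mai}. We complement these bounds with lower bounds along the whole curve. Trade-offs between time and data were known for specific problems, such as sparse halfspaces \cite{dls} and random constraint satisfaction \cite{fpv,rrs}. Our upper bounds show that the trade-off of random parity constraints is achievable for every data sequence and every link, and nearly so at every fixed depth.

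The strategy runs gradient descent within each task and learns its preconditioner across tasks, an idea that goes back to \cite{aep,bhkl,denevi}. The main new ingredient is the set of features on which it operates. We use too few candidate indices for any of them to be accurate, and recover the missing accuracy from linear combinations with large coefficients. These coefficients have a statistical price, but it is shared by all the tasks.

Section~\ref{sc_setting} describes the problem and the strategy. Section~\ref{sc_regret} states the upper and lower bounds, and Section~\ref{sc_dict} presents the two constructions of features. Section~\ref{sc_conclusion} concludes, and Section~\ref{sc_proofs} contains the proofs.

\section{Continual single-index setting}
\label{sc_setting}

\subsection{Setting}

In round $i\in\{1,\dots,n\}$ of task $t\in\{1,\dots,T\}$, the learner sees $x_{t,i}$, predicts $\hat y_{t,i}\in[-1,1]$, sees $y_{t,i}$, and suffers the loss $\ell(\hat y_{t,i},y_{t,i})$. We write $N=nT$. The following two assumptions are in force throughout.

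\begin{assumption}
The inputs lie in the Euclidean unit ball $\mathcal X$ of $\R^d$. The data are otherwise arbitrary, but do not depend on the learner's random draws.
\end{assumption}

\begin{assumption}
For every $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$.
\end{assumption}

Let $\mathcal H$ be the set of $1$-Lipschitz maps from $[-1,1]$ to itself. For a set $\mathcal G$ of representations $g:\mathcal X\to[-1,1]$, the compound regret \cite{amp,mai} is
\[
\mathcal R(\mathcal G)=\frac1N\sum_{t=1}^T\sum_{i=1}^n\ell(\hat y_{t,i},y_{t,i})
-\inf_{g\in\mathcal G}\frac1N\sum_{t=1}^T\inf_{h_t\in\mathcal H}\sum_{i=1}^n\ell\big(h_t(g(x_{t,i})),y_{t,i}\big).
\]
We consider the linear indices $\mathcal L_p=\{x\mapsto\theta^\top x:\|\theta\|_p\le1\}$ for $p\in[1,2]$, and the networks
\begin{equation}
\label{eq_nets}
\mathcal N_0=\mathcal L_2,\qquad \mathcal N_{l+1}=\operatorname{conv}\{h\circ g: h\in\mathcal H,\ g\in\mathcal N_l\}.
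\end{equation}
The model of \cite{mai} is the case $p=1$. The class $\mathcal N_D$ contains the networks of \cite{bartlett,zlwj} with $D$ hidden layers and unit norm bounds. Their width is unrestricted, and each neuron may have its own activation. Other constant bounds on the norms and Lipschitz constants are handled by rescaling.

Our upper bounds count arithmetic operations, random draws, and evaluations of elementary functions and of subgradients of $\ell$. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise, that may change from line to line.

\subsection{A gradient-based strategy}

Algorithm~\ref{algo} works with a fixed vector of features $\Psi$. The vector $u$ is a gradient descent iterate, which is reset regularly and learns the link. The matrix $P$ is never reset. It is trained by exponentiated gradient \cite{kw} and carries everything that is transferred. No past example is stored. The rule in Step \textbf{ii} that accounts for clipping is in the spirit of \cite{co}.

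\begin{algorithm}[!ht]
\caption{Gradient descent with an exponentially weighted preconditioner}
\label{algo}
\begin{description}
\item[Data] $T$ tasks of $n$ rounds each.
\item[Input] $\eps\in(0,1/2]$, $A\ge1$, and $\Psi=(\psi_1,\dots,\psi_M)^\top:\mathcal X\to[-1,1]^M$.
\item[Start] Put $m=\lceil\eps^{-2}\rceil$, $\zeta=m^{-1/2}$, $\eta=\sqrt{2\log(2M^2)/(Nm)}$ and $G=0\in\R^{M\times M}$. Cut each task into consecutive blocks of $m$ rounds; its last block may be shorter.
\item[Loop] At the start of each block set $u=0\in\R^M$. For each example $(x,y)$ of the block:
\begin{description}
\item[i] Compute
\[
P_{kl}=-3A^2\frac{\sinh(\eta G_{kl})}{\sum_{k',l'}\cosh(\eta G_{k'l'})},\qquad v=\Psi(x)^\top Pu,
\]
and predict the point $\hat y$ of $[-1,1]$ nearest to $v$.
\item[ii] Take a subgradient $r\in[-1,1]$ of $\ell(\cdot,y)$ at $\hat y$. If $r(v-\hat y)<0$, replace $r$ by $0$.
\item[iii] Update $G\leftarrow G+r\Psi(x)u^\top$, and then $u\leftarrow u-\zeta r\Psi(x)$.
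\end{description}
\end{description}
\end{algorithm}

The features must be able to express waves along any candidate index. Put $S=\lceil1/\eps\rceil$ and $\omega_j=\pi j/2$, so that $|\omega_j|\le\pi/\eps$ for $|j|\le S$.

\begin{definition}
\label{def_dict}
A random map $\Psi:\mathcal X\to[-1,1]^M$ is an \emph{$(\eps,A)$-dictionary} of size $M$ for $\mathcal G$ if the following holds. For each $g\in\mathcal G$ there are a random function $\tilde g:\mathcal X\to\R$ and random vectors $a_j\in\mathbb C^M$ with $\|a_j\|_1\le A$ such that, for all $x\in\mathcal X$ and $|j|\le S$,
\[
\E|\tilde g(x)-g(x)|\le\eps,\qquad \E\big|a_j^\top\Psi(x)-e^{\ii\omega_j\tilde g(x)}\big|^2\le\eps^2 .
\]
\end{definition}

The objects $\tilde g$ and $a_j$ may depend on $\Psi$. They are used only in the analysis.

\begin{proposition}
\label{prop_master}
If $n\ge\eps^{-2}$ and $\Psi$ is an $(\eps,A)$-dictionary of size $M$ for $\mathcal G$, then Algorithm~\ref{algo} satisfies
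\[
\E\,\mathcal R(\mathcal G)\le12\eps+\frac{6A^2}{\eps}\sqrt{\frac{\log(2M^2)}{N}} .
\]
\end{proposition}

The size $M$ governs the running time, while $A$ appears only in a term that decreases with $nT$. Many tasks therefore allow a large $A$, and we will see that a large $A$ allows a small $M$.

\section{Regret bounds}
\label{sc_regret}

All our bounds are expressed through the exponent
\[
\Lambda_p=\frac{\eps^{-p}}{(\log N)^{p/2}}+\eps^{-2p/(p+2)} .
\]
Its first term dominates exactly when $\log N\le\eps^{-2p/(p+2)}$.

\subsection{Bound for a linear index}

\begin{theorem}
\label{thm_linear}
Let $p\in[1,2]$, $\eps\in(0,1/2]$, $n\ge\eps^{-2}$ and $N\ge\eps^{-12}$. With the dictionary of Section~\ref{sc_laplace}, Algorithm~\ref{algo} has $\E\,\mathcal R(\mathcal L_p)\le C\eps$ and takes time $d\exp(C\Lambda_p)$ per round.
\end{theorem}

\begin{corollary}
\label{cor_poly}
For $N\ge2$, in total time $d\,N^{C}$ one can achieve
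\[
\E\,\mathcal R(\mathcal L_p)\le C\Big(n^{-1/2}+(\log nT)^{-\frac12-\frac1p}\Big).
\]
\end{corollary}

\begin{proof}
Let $\eps$ be the larger of the two terms, so that $\Lambda_p\le2\log N$. Theorem~\ref{thm_linear} applies unless $n$ or $N$ is below an absolute constant. In that case $\mathcal R\le2$ suffices.
\end{proof}

\begin{remark}
The explicit example in \cite{mai} uses trigonometric links of a fixed degree. For these, only the frequencies $\omega_j$ with $|j|\le S_0$ are needed, where $S_0$ is fixed. Take $S=S_0$, $\eps=\min(n,T)^{-1/2}$, and $s=1$, $\sigma=1/\omega_{S_0}$ in Section~\ref{sc_laplace}. The same proofs give $A=2e$ and $M=O(\eps^{-2})$. For $n,T\ge4$ the regret is then $O(n^{-1/2}+\sqrt{\log T/T})$, at a cost of $O(nd+n^2)$ per round. So the rate of \cite{mai} for that class is attained in polynomial time, and without the factor $d$.
\end{remark}

\subsection{Bound for a deep index}

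\begin{theorem}
\label{thm_deep}
For every $D\ge1$ there is a constant $C_D$ with the following property. Let $\eps\in(0,1/2]$, $n\ge\eps^{-2}$ and $\log N\ge C_D\log^{D+2}(1/\eps)$. With the dictionary of Section~\ref{sc_sketch}, Algorithm~\ref{algo} has $\E\,\mathcal R(\mathcal N_D)\le13\eps$ and takes time
\[
d\exp\Big(C_D\log^{4D+7}(1/\eps)\,\Big[\frac1{\eps^2\log N}+\frac1\eps\Big]\Big)
\]
per round.
\end{theorem}

\begin{remark}
The proof of Proposition~\ref{prop_master} bounds a quantity that is linear in the comparator. Hence both theorems also hold against the predictors $\sum_k\mu_k\,h_{t,k}\circ g_k$. Here any number of representations $g_k$ and the convex weights $\mu_k$ are shared, and all the links $h_{t,k}\in\mathcal H$ are task-specific.
\end{remark}

\subsection{Lower bounds}

In this subsection $y\in\{-1,1\}$ and $\ell(\hat y,y)=|\hat y-y|=1-\hat yy$. The task length in our theorems is optimal. Indeed, with uniformly random labels, constant links alone force an expected regret of at least $\E|\sum_{i\le n}y_{1,i}|/n\ge(2n)^{-1/2}$.

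To bound the time from below, we let all examples be drawn from one law. The \emph{excess risk} of $f:\mathcal X\to[-1,1]$ is its expected loss minus the infimum of the expected losses of $h\circ g$, over $h\in\mathcal H$ and $g\in\mathcal L_p$. A \emph{statistical query} of tolerance $\tau$ \cite{kearns} returns the mean of a chosen $[-1,1]$-valued function of $(x,y)$, up to an adversarial error $\tau$. The tolerance $N^{-1/2}$ models $N$ examples.

For general algorithms we need a hardness assumption. A \emph{sparse parity sample} with secret $w\in\{0,1\}^d$ is a pair $(b,y)$, where $b\in\{0,1\}^d$ has independent entries of mean $k/d$, and $y$ is $(-1)^{w^\top b}$ with its sign flipped with probability $1/4$. In a \emph{null sample}, $y$ is a uniform sign independent of $b$.

\begin{assumption}
\label{assum_lpn}
There are $c_0>0$ and $C_0\ge2$ such that, for large $d$ and $C_0\log d\le k\le d/2$, the following takes at least $\exp(c_0d/\log d)$ bit operations: to distinguish, with advantage $1/2$ and at most $e^{k/C_0}$ samples, sparse parity samples with a uniform secret from null samples.
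\end{assumption}

This is a strong form of the sparse noisy parity assumption \cite{alekhnovich}. For $k=d/2$ it says that the algorithm of \cite{bkw} is optimal up to a constant in the exponent. For logarithmic $k$ it is a binary analogue of a conjecture in \cite{jls}. We know of no attack that contradicts it (see \cite{rrs,abk}), but it does not follow from the reductions from dense parities in \cite{bbtv}.

\begin{theorem}
\label{thm_lower}
Let $p\in[1,2]$, let $\eps$ be small enough, and let $\eps^{-3}\le N\le\exp(c\,\eps^{-2p/(p+2)})$. There is a dimension $d\le\eps^{-2}$ in which the following hold.
\begin{enumerate}
\item[(i)] Any statistical-query algorithm with tolerance $N^{-1/2}$ and expected excess risk at most $\eps$ for every law needs $\exp(c\Lambda_p)$ queries. Conversely, in every dimension, $\exp(C\Lambda_p)$ such queries suffice for expected excess risk $C\eps$.
\item[(ii)] Under Assumption~\ref{assum_lpn}, and with $c$ depending on $c_0$ and $C_0$, any continual learner with $\E\,\mathcal R(\mathcal L_p)\le\eps$ on every sequence needs $\exp(c\Lambda_p/\log(1/\eps))$ bit operations in total.
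\end{enumerate}
\end{theorem}

Above this range of $N$, the algorithm of Theorem~\ref{thm_linear} already runs in polynomial time. Since $\mathcal L_2\subset\mathcal N_D$, the lower bounds with $p=2$ also apply to networks.

\begin{remark}
Apply (ii) with $\eps$ a small multiple of $(\log N)^{-1/2}(\log N\log\log N)^{-1/p}$. Under Assumption~\ref{assum_lpn}, this shows that no polynomial-time learner improves Corollary~\ref{cor_poly} by more than a factor of order $(\log\log N)^{1/p}$.
\end{remark}

\begin{remark}
Let $p=2$ and $n=\lceil\eps^{-3}\rceil$. By (ii), learning one task alone takes time $\exp(\tilde\Omega(\eps^{-2}))$. By Theorem~\ref{thm_linear}, learning $\lceil e^{1/\eps}\rceil$ tasks takes time $\exp(O(1/\eps))$ for all of them together.
\end{remark}

\section{Two dictionaries}
\label{sc_dict}

Both constructions have a parameter $s$ that increases $A$ and decreases $M$.

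\subsection{Deconvolved random indices}
\label{sc_laplace}

Let $\sigma=\eps\sqrt s/\pi$. Draw $\xi_1,\dots,\xi_{M_0}\in\R^d$ with independent coordinates of Laplace density $e^{-|z|/\sigma}/(2\sigma)$. Put $\Gamma_j(x)=\prod_{l=1}^d(1+\sigma^2\omega_j^2x_l^2)$. The features are
\[
e^{-s}\,\Gamma_j(x)\cos(\omega_j\xi_k^\top x),\qquad e^{-s}\,\Gamma_j(x)\sin(\omega_j\xi_k^\top x),\qquad 0\le j\le S,\quad 1\le k\le M_0 .
\]
These are random Fourier features \cite{rr} multiplied by a deconvolution factor \cite{sc}. After reweighting, the draws imitate a noisy copy $\theta+\xi$ of any index $\theta$, and $\Gamma_j$ removes the bias due to the noise.

\begin{proposition}
\label{prop_laplace}
For $s>0$ and a suitable $M_0$, these features form an $(\eps,2e^s)$-dictionary for $\mathcal L_p$ with
\[
\log M\le20(\eps\sqrt s)^{-p}+2s+C\log(1/\eps).
\]
It is evaluated in time $O(dM)$.
\end{proposition}

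\subsection{Products of coarse networks}
\label{sc_sketch}

A network of unbounded width has no fixed parameter vector to perturb. Instead, we list small networks that approximate every member of $\mathcal N_D$ to the coarse accuracy $\delta\approx s\eps$. The list has $\exp(\tilde O(\delta^{-2}))$ entries. It is obtained by multilevel sampling \cite{giles}, much as in the description-length bounds of \cite{dg}. We then prove that polynomials of degree $\tilde O(s)$, in the indicators of the level sets of these networks and in random projections of the input, improve the accuracy from $\delta$ to $\delta/s$. The features are the monomials.

\begin{proposition}
\label{prop_sketch}
For $D\ge1$ and $1\le s\le1/\eps$, there is an $(\eps,A)$-dictionary for $\mathcal N_D$ with
\[
\log A\le Cs\log^{D+2}(1/\eps),\qquad \log M\le C\,\frac{\log^{3D+5}(1/\eps)}{s\,\eps^2},
\]
where $C$ depends only on $D$. It is drawn and evaluated in time $(d+M)\,\eps^{-C}$.
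\end{proposition}

\section{Discussion and Conclusion}
\label{sc_conclusion}

For Lipschitz links and losses, the main benefit of transfer is computational. Short tasks with unrelated links reduce the running time as much as one long task of the same total length, up to a constant in the exponent. Moreover, a shared network of fixed depth is essentially no harder to exploit than a shared linear index.

Some limits should be noted. Unlike the randomized strategy of \cite{mai}, ours needs a convex loss and does not output an index. The lower bound for general algorithms is conditional, and it would be valuable to base it on a more standard assumption. We have not optimized the condition $N\ge\eps^{-12}$, and we do not know whether the logarithmic factors in Theorem~\ref{thm_deep} must grow with the depth.

\section{Proofs}
\label{sc_proofs}

We begin with two classical facts. The first is the regret bound of EWA.

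\begin{lemma}[{\cite[Theorem 2.2]{cbl}}]
\label{lem_ewa}
Let $W$ experts suffer losses in $[-B,B]$ for $R$ rounds. Weight each expert in proportion to $\exp(-\eta\times\text{its past loss})$, with $\eta=\sqrt{2\log W/(RB^2)}$. For every loss sequence, the total weighted loss exceeds the total loss of the best expert by at most $B\sqrt{2R\log W}$.
\end{lemma}

The second is Jackson's theorem. Extend each $h\in\mathcal H$ to $\R$ by the rule $h(2-z)=h(z)$ and with period $4$. The extension is $1$-Lipschitz and bounded by $1$. Put $\lambda_j=1/(1+\omega_j^2)$, so that $\sum_{j\in\mathbb Z}\lambda_j\le1+\frac8{\pi^2}\cdot\frac{\pi^2}6=\frac73$.

\begin{lemma}
\label{lem_jackson}
For $h\in\mathcal H$ and any integer $S\ge1$, there are $c_j\in\mathbb C$ with
\[
\sup_{z\in\R}\Big|h(z)-\sum_{|j|\le S}c_je^{\ii\omega_jz}\Big|\le\frac\pi S,\qquad \sum_{|j|\le S}\frac{|c_j|^2}{\lambda_j}\le2,\qquad\sum_{|j|\le S}|c_j|\le2.2 .
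\]
\end{lemma}

\begin{proof}
The Fej\'er--Korovkin kernel is the probability density on $[-\pi,\pi]$ proportional to $|\sum_{k=0}^S\sin(\frac{(k+1)\pi}{S+2})e^{\ii kv}|^2$. It is a trigonometric polynomial of degree $S$, and a variable $V$ with this density has $\E\cos V=\cos\frac\pi{S+2}$. Hence $\E|V|\le\pi(\E\sin^2(V/2))^{1/2}\le\pi^2/(2S)$. The function $z\mapsto\E h(z-2V/\pi)$ thus has the required form and accuracy. Its Fourier coefficients are at most those of $h$ in modulus, so Parseval's identity gives $\sum_j|c_j|^2/\lambda_j\le\frac14\int_{-2}^2(h^2+h'^2)\le2$. The last bound follows from Cauchy--Schwarz, as $\sqrt{14/3}<2.2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_master}}

Fix $g\in\mathcal G$ and $h_1,\dots,h_T\in\mathcal H$. In every round,
\begin{equation}
\label{eq_lin}
\ell(\hat y,y)-\ell(z,y)\le r(v-z)\qquad\text{for all }z\in[-1,1].
\end{equation}
Indeed, if $r_0$ is the original subgradient, the left side is at most $r_0(\hat y-z)$. If $r_0(v-\hat y)\ge0$, this is at most $r_0(v-z)$. Otherwise $\hat y=\pm1$ and $r_0$ has the opposite sign, so $r_0(\hat y-z)\le0$, while $r=0$.

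Take $\tilde g$ and $a_j$ from Definition~\ref{def_dict}, and put $\phi_j=a_j^\top\Psi$. Let $c_{t,j}$ be the coefficients of $h_t$ in Lemma~\ref{lem_jackson}, and put $f_t=\re\sum_jc_{t,j}\phi_j$. For every $x$,
\begin{equation}
\label{eq_approx}
\E|f_t(x)-h_t(g(x))|\le2.2\eps+\pi\eps+\eps\le7\eps .
\end{equation}
Define the real symmetric matrix $P^*=\re\sum_{|j|\le S}\lambda_j\,a_j\overline{a_j}^{\,\top}$ and the kernel
\[
K(x,x')=\Psi(x)^\top P^*\Psi(x')=\re\sum_{|j|\le S}\lambda_j\phi_j(x)\overline{\phi_j(x')} .
\]
Then $\sum_{k,l}|P^*_{kl}|\le3A^2$ and $\E K(x,x)\le\frac73(1+\eps)^2\le6$.

\emph{Across tasks.} Consider $2M^2$ experts with losses $\pm r\psi_k(x)u_l\in[-\sqrt m,\sqrt m]$. Their past losses are $\pm G_{kl}$, so the weighted loss of EWA in each round is $rv/(3A^2)$. For the final matrix $G$, the best expert has loss $-\max_{k,l}|G_{kl}|\le\sum_{k,l}P^*_{kl}G_{kl}/(3A^2)$. Summing over all rounds, Lemma~\ref{lem_ewa} gives
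\begin{equation}
\label{eq_meta}
\sum rv\le\sum r\,\Psi(x)^\top P^*u+3A^2\sqrt{2Nm\log(2M^2)} .
\end{equation}

\emph{Within a block.} Let $i,i'$ range over one block of task $t$. Put
\[
Q=\sum_{i,i'}r_ir_{i'}K(x_i,x_{i'})=\sum_j\lambda_j\Big|\sum_ir_i\phi_j(x_i)\Big|^2 .
\]
Since $u_i=-\zeta\sum_{i'<i}r_{i'}\Psi(x_{i'})$, we have
\[
\sum_ir_i\Psi(x_i)^\top P^*u_i=-\frac\zeta2Q+\frac\zeta2\sum_ir_i^2K(x_i,x_i).
\]
By Cauchy--Schwarz and Lemma~\ref{lem_jackson}, $-\sum_ir_if_t(x_i)\le\sqrt{2Q}\le\frac\zeta2Q+\frac1\zeta$. Adding the two relations,
\begin{equation}
\label{eq_block}
\sum_ir_i\big(\Psi(x_i)^\top P^*u_i-f_t(x_i)\big)\le\frac1\zeta+\frac\zeta2\sum_iK(x_i,x_i).
\end{equation}

Inequalities \eqref{eq_meta} and \eqref{eq_block} hold for every realization, so the dependence of the gradients on $\Psi$ is harmless. As $m\le n$, there are at most $2N/m$ blocks. The right sides of \eqref{eq_block} therefore sum, in expectation, to at most $2N\zeta+3N\zeta\le5N\eps$. Together with \eqref{eq_approx}, \eqref{eq_meta}, $|r|\le1$ and $m\le2\eps^{-2}$, this yields
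\[
\frac1N\,\E\sum_{t,i}r_{t,i}\big(v_{t,i}-h_t(g(x_{t,i}))\big)\le12\eps+\frac{6A^2}\eps\sqrt{\frac{\log(2M^2)}N}.
\]
Now apply \eqref{eq_lin}. The comparator's loss is not random, so we may take the infimum over $g$ and the $h_t$. \qed

\subsection{Proofs of Proposition~\ref{prop_laplace} and Theorem~\ref{thm_linear}}

We have $1\le\Gamma_j(x)\le\exp(\sigma^2\omega_j^2\|x\|_2^2)\le e^s$, so the features lie in $[-1,1]$. Fix $\theta$ with $\|\theta\|_p\le1$, and take $\tilde g(x)=g(x)=\theta^\top x$. Let $\rho$ be the density of the law of $\theta+\xi$ with respect to the law of $\xi$. The characteristic function of the Laplace law gives $\E e^{\ii\omega_j\xi^\top x}=1/\Gamma_j(x)$. Hence
\begin{equation}
\label{eq_unbiased}
\E\big[\rho(\xi)\,\Gamma_j(x)\,e^{\ii\omega_j\xi^\top x}\big]=e^{\ii\omega_j\theta^\top x}.
\end{equation}

Next we bound $\E\rho(\xi)^2$. For $v\ge0$, direct integration gives
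\[
\int_\R\tfrac12e^{-2|z-v|+|z|}\,dz=\tfrac23e^{v}+\tfrac13e^{-2v}.
\]
This is at most $e^v$. It is also the moment generating function of a centered variable with values in $[-2,1]$, so Hoeffding's lemma bounds it by $e^{9v^2/8}$. Since $\min(v,v^2)\le v^p$, it is at most $e^{2v^p}$. Taking $v=|\theta_l|/\sigma$ and multiplying over the coordinates, we get $\E\rho(\xi)^2\le\exp(2\sigma^{-p})$.

Put $\bar\rho=M_0^{-1}\sum_k\rho(\xi_k)>0$ and
\[
Z_j(x)=\frac1{M_0}\sum_k\rho(\xi_k)\,\Gamma_j(x)\,e^{\ii\omega_j\xi_k^\top x},\qquad\phi_j=Z_j/\bar\rho .
\]
Then $\phi_j=a_j^\top\Psi$ with $\|a_j\|_1\le2e^s$, and $|\phi_j|\le e^s$. By \eqref{eq_unbiased},
\[
\phi_j(x)-e^{\ii\omega_j\theta^\top x}=\phi_j(x)(1-\bar\rho)+\big(Z_j(x)-\E Z_j(x)\big).
\]
Each term on the right has $L^2$ norm at most $e^s(\E\rho(\xi)^2/M_0)^{1/2}$. It thus suffices to take $M_0=\lceil4\eps^{-2}\exp(2s+2\sigma^{-p})\rceil$. As $M=2(S+1)M_0$ and $2\pi^p\le20$, Proposition~\ref{prop_laplace} follows.

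For Theorem~\ref{thm_linear}, choose
\begin{equation}
\label{eq_s}
s=\min\Big\{\tfrac18\log N,\ \eps^{-2p/(p+2)}\Big\}.
\end{equation}
Each of $(\eps\sqrt s)^{-p}$, $s$ and $\log(1/\eps)$ is at most $C\Lambda_p$. So $\log M\le C\Lambda_p\le C\eps^{-2}$, and $A\le2N^{1/8}$. The second term in Proposition~\ref{prop_master} is at most $C\eps^{-2}N^{-1/4}\le C\eps$. A round takes time $O(dM+M^2)$. \qed

\subsection{Proofs of Proposition~\ref{prop_sketch} and Theorem~\ref{thm_deep}}

Here the constants $C$ may depend on $D$. Let $\alpha=2^{-L}$ be the largest power of two not exceeding $\eps/(7D+1)$, and let $2^J$ be the largest one not exceeding $s$. Put $\delta=2^J\alpha$ and $\delta_j=2^{-j}\delta$. Then
\[
0\le J\le L\le C\log(1/\eps),\qquad \delta_J=\alpha,\qquad s\eps/C\le\delta\le1 .
\]

\emph{Step 1: reduction to a cube.} Let $q=7\alpha^{-2}$. On $[-1,1]^q$, let $\mathcal F_0=\{z\mapsto\beta^\top z:\|\beta\|_1\le1\}$, and define $\mathcal F_l$ from $\mathcal F_0$ by the recursion \eqref{eq_nets}. These classes increase with $l$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_q\in\R^d$, and put $z(x)=(\|x\|_2\operatorname{sign}(\gamma_k^\top x))_{k\le q}$.

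Given $\|\theta\|_2\le1$, let $\beta_k=\sqrt{\pi/2}\,\gamma_k^\top\theta/q$. The variables $\beta^\top z(x)$ and $\|\beta\|_1$ have means $\theta^\top x$ and $\|\theta\|_2$, and variances at most $\pi/(2q)$. Hence $\beta'=\beta/\max(1,\|\beta\|_1)$ satisfies $\E|\beta'^\top z(x)-\theta^\top x|\le2\sqrt{\pi/(2q)}\le\alpha$. Make this replacement in every first-layer neuron of $g\in\mathcal N_D$. Convex combinations and $1$-Lipschitz maps do not increase the error. We obtain a random $f\in\mathcal F_D$ with
\begin{equation}
\label{eq_cube}
\E|f(z(x))-g(x)|\le\alpha\qquad\text{for all }x\in\mathcal X .
\end{equation}
Steps 2 to 4 concern functions on the cube only.

\emph{Step 2: small networks.} We claim that for $l\le D$ and $k\ge0$ there is a list $\mathcal S_{l,k}$ of $[-1,1]$-valued functions with
\[
\log|\mathcal S_{l,k}|\le C\,4^k(k+1)^{2l}L,
\]
such that each $f\in\mathcal F_l$ has a random approximation $\hat f_k\in\mathcal S_{l,k}$ with $\E|\hat f_k(z)-f(z)|^2\le4^{-k}$ for all $z$.

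For $l=0$, $f$ is the mean of a random element of $\{0,\pm z_1,\dots,\pm z_q\}$, and we average $4^k$ independent copies.

Assume the claim for $l$. Write $f^+\in\mathcal F_{l+1}$ as $\E[h\circ f]$ for a random pair $(h,f)\in\mathcal H\times\mathcal F_l$. Piecewise linear functions on a grid give a $2^{-j}$-net of $\mathcal H$ in the supremum norm with at most $\exp(C2^j)$ elements. Let $h_j$ be a point of this net nearest to $h$. Put $U_j=h_j\circ\hat f_j$ and $U_{-1}=0$. At every $z$, the $L^2$ norm of $U_j-h\circ f$ is at most $2^{1-j}$, so that of $U_j-U_{j-1}$ is at most $6\cdot2^{-j}$.

For each $j=0,\dots,k+2$, average $n_j=3(k+3)4^{k+2-j}$ copies of $U_j-U_{j-1}$, and add these averages. All copies are independent. The sum has mean $\E U_{k+2}$, so its squared bias is at most $4^{-k}/4$. Its variance is at most $\sum_j36\cdot4^{-j}/n_j=\frac34\,4^{-k}$. Clipping it to $[-1,1]$ gives the required approximation. Let $\mathcal S_{l+1,k}$ list all formulas of this shape. The logarithm of their number is at most
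\[
\sum_{j=0}^{k+2}n_j\cdot C\,4^j(j+1)^{2l}L\le C\,4^k(k+1)^{2l+2}L,
\]
which proves the claim. The same recursion bounds the length of the formulas. For $k\le L+1$, each is evaluated in time $\eps^{-C}$.

\emph{Step 3: a partition of unity.} Take $k$ with $2^{-k}=\delta/2$. For $f\in\mathcal F_D$, Chebyshev's inequality gives $\PP(|\hat f_k(z)-f(z)|>\delta)\le1/4$. Let $\bar f$ be the median of $\kappa$ independent copies of $\hat f_k$, rounded to the grid $\delta\mathbb Z\cap[-1,1]$. The odd integer $\kappa\le CL^2$ is fixed in Step 4. For each grid point $a$, put $\pi_a(z)=\PP(\bar f(z)=a)$. By Hoeffding's inequality,
\begin{equation}
\label{eq_partition}
\sum_a\pi_a(z)=1,\qquad\sum_{a:\,|a-f(z)|>2\delta}\pi_a(z)\le e^{-\kappa/8}.
\end{equation}
Let $\mathcal B$ consist of the constant $1$, the coordinates $z_1,\dots,z_q$, and the indicators $\mathbf 1\{\bar f=a\}$ for all grid points $a$ and all rounded medians $\bar f$ of $\kappa$ members of $\mathcal S_{D,k}$. This set does not depend on $f$. Every $\pi_a$ lies in its convex hull, and
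\begin{equation}
\label{eq_base}
\log|\mathcal B|\le C\delta^{-2}L^{2D+3}.
\end{equation}

\emph{Step 4: from accuracy $\delta$ to accuracy $\alpha$.} Say that a function has \emph{cost} at most $K$ if it is a complex linear combination of products of at most $K$ members of $\mathcal B$, with coefficients of total modulus at most $e^K$. We use the following rules.
\begin{itemize}
\item The cost of a product is at most the sum of the costs. Taking the real part does not increase the cost.
\item A linear combination, with coefficients of total modulus at most $H\ge1$, of functions of cost at most $K$ has cost at most $K+\log H$.
\item Let $E_\nu(v)=\sum_{k<\nu}(\ii v)^k/k!$. If $v$ has cost at most $K$, then $E_\nu(v)$ has cost at most $\nu K+1$. For real $v$, we have $|e^{\ii v}-E_\nu(v)|\le|v|^\nu/\nu!\le(e|v|/\nu)^\nu$.
\end{itemize}
We prove by induction on $l\le D$ that each $f\in\mathcal F_l$ has real-valued approximations $F_0,\dots,F_J$ such that, for $0\le j\le J$:
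\begin{itemize}
\item[(a)] $\|F_j-f\|_\infty\le7l\,\delta_j$, and $F_j$ has cost at most $C2^jL^{l+1}$;
\item[(b)] for $|\omega|\le2/\delta_j$, the function $e^{\ii\omega F_j}$ is uniformly within $\alpha$ of a function of cost at most $C2^jL^{l+2}$.
\end{itemize}
For $l=0$, (a) holds with $F_j=f$.

\emph{Statement (a) implies (b).} Write the cost bound in (a) as $K2^j$, with $L\le K\le CL^{l+1}$. Put $\omega'=2^{-j}\omega$, so that $|\omega'|\le2/\delta$. Then
\begin{equation}
\label{eq_product}
e^{\ii\omega F_j}=\big(e^{\ii\omega'F_0}\big)^{2^j}\prod_{k=1}^je^{\ii\omega(F_k-F_{k-1})}.
\end{equation}
There are $2^j+j\le2/\alpha$ factors, all of modulus one. It suffices to approximate each within $\tau=\alpha^2/4$, because $(1+\tau)^{2/\alpha}-1\le\alpha$.

First consider $v=\omega(F_k-F_{k-1})$. It satisfies $|v|\le42D\,2^{j-k}$ and has cost at most $K2^k+\log(4/\alpha)\le CK2^k$. With $\nu=C(2^{j-k}+L)$, the function $E_\nu(v)$ is within $\tau$ of $e^{\ii v}$ and has cost at most $CK(2^j+L2^k)$. Thus the expensive increments, being small, need only a low Taylor degree. Summing over $k\le j\le L$ gives a cost of at most $CKL2^j$.

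Next consider $e^{\ii\omega'F_0}$. Let $\pi_a$ be the partition of unity of $f$, and put $v_a=\omega'(F_0-a)$. We approximate
\[
e^{\ii\omega'F_0}=\sum_a\pi_a\,e^{\ii\omega'a}e^{\ii v_a}\qquad\text{by}\qquad V=\sum_a\pi_a\,e^{\ii\omega'a}E_\nu(v_a).
\]
If $|a-f(z)|\le2\delta$, then $|v_a(z)|\le14D+4$, so a degree $\nu=CL$ makes the Taylor error at most $\tau/2$. For any other $a$, we have $|v_a(z)|\le(14D+4)/\alpha$, so the Taylor error is at most $e^{CL^2}$. These two bounds depend only on $D$ and $L$. We can therefore fix $\kappa\le CL^2$, once and for all, so that $e^{-\kappa/8}e^{CL^2}\le\tau/2$. By \eqref{eq_partition}, $V$ is then within $\tau$ of $e^{\ii\omega'F_0}$.

Each $v_a$ has cost at most $CK$, each $\pi_a$ has cost at most $1$, and there are at most $3/\delta$ grid points. So $V$ has cost at most $CKL$, and $V^{2^j}$ has cost at most $CKL2^j$. Multiplying the approximations of all factors in \eqref{eq_product} proves (b).

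\emph{Statements (a) and (b) for $l$ imply (a) for $l+1$.} Convex combinations preserve (a), so it is enough to treat $h\circ f$ with $f\in\mathcal F_l$. Apply Lemma~\ref{lem_jackson} to $h$ with the integer degree $1/\delta_j$. Its frequencies are at most $2/\delta_j$ in modulus. In $\sum_kc_ke^{\ii\omega_kF_j}$, replace each exponential by its approximation from (b), and take the real part. The result has cost at most $C2^jL^{l+2}$. Its distance to $h\circ f$ is at most $2.2\alpha+\pi\delta_j+7l\delta_j\le7(l+1)\delta_j$. This completes the induction.

\emph{Step 5: the dictionary.} Let $K^*\le CsL^{D+2}$ be an integer cost bound in (b) for $l=D$ and $j=J$. Let $\Psi(x)$ list all products of $K^*$ members of $\mathcal B$, evaluated at $z(x)$. Since $1\in\mathcal B$, this includes the shorter products.

For $g\in\mathcal N_D$, take $f$ from \eqref{eq_cube} and put $\tilde g(x)=F_J(z(x))$. By (a), $\E|\tilde g(x)-g(x)|\le(7D+1)\alpha\le\eps$. Since $\pi/\eps\le2/\alpha$, statement (b) supplies the vectors $a_j$ of Definition~\ref{def_dict}, with $A=e^{K^*}$. By \eqref{eq_base},
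\[
\log M\le K^*\log|\mathcal B|\le CL^{3D+5}/(s\eps^2).
\]
Computing $z(x)$ takes time $O(dq)$, and each feature then takes time $\eps^{-C}$. This proves Proposition~\ref{prop_sketch}.

For Theorem~\ref{thm_deep}, choose
\[
s=\min\Big\{\frac1\eps,\ \frac{\log N}{C'\log^{D+2}(1/\eps)}\Big\},
\]
with $C'$ so large that $A\le N^{1/8}$. If $C_D\ge C'$, then $s\ge1$, and Proposition~\ref{prop_sketch} gives the stated running time. It also gives $\log(2M^2)\le C\eps^{-4}$. The second term in Proposition~\ref{prop_master} is thus at most $C\eps^{-3}N^{-1/4}$, which is at most $\eps$ when $C_D$ is large. \qed

\subsection{Proof of Theorem~\ref{thm_lower}}

We embed parities in a periodic link; related embeddings appear in \cite{gkkt,szb}. For part (i), take $C_0=2$. Put
\[
k=\lceil2C_0\log N\rceil,\qquad d=\big\lfloor(101\,\eps\sqrt k)^{-p}\big\rfloor .
\]
In the stated range of $N$, with $c$ and $\eps$ small, we have
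\[
\max(4,\,C_0\log d)\le k\le d/2,\qquad c\Lambda_p\le d\le\eps^{-2}.
\]
In particular $d\ge c\,\eps^{-2/3}$, so $\log(1/\eps)=O(\log d)$.

Map a sample $(b,y)$ to $(x,y)$, where $x=b/\lceil\sqrt{2k}\rceil$ if $b$ has at most $2k$ ones, and $x=0$ otherwise. Then $x\in\mathcal X$. By Chebyshev's inequality, the second case has probability at most $1/k\le1/4$. For a secret $w$, let
\[
\theta=d^{-1/p}w,\qquad\omega=\pi d^{1/p}\lceil\sqrt{2k}\rceil,\qquad h(z)=\cos(\omega z)/\omega .
\]
Then $\|\theta\|_p\le1$, $h\in\mathcal H$, and $\omega\le2\pi d^{1/p}\sqrt k\le1/(16\eps)$. In the first case $h(\theta^\top x)=(-1)^{w^\top b}/\omega$. Since $\E[y\mid b]=\frac12(-1)^{w^\top b}$, we obtain
\begin{equation}
\label{eq_gain}
\E[y\,h(\theta^\top x)]\ge\frac1{2\omega}\Big(\frac34-\frac14\Big)\ge4\eps\qquad\text{for every }w.
\end{equation}

\emph{Lower bound in (i).} We use a moment argument of the kind found in \cite{fpv}. For a query $\varphi$, the mean under the secret $w$ minus the null mean is
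\[
\Delta(w)=\tfrac12\,\E_b\big[\varphi_1(b)(-1)^{w^\top b}\big],\qquad\varphi_1(b)=\tfrac12\big(\varphi(x,1)-\varphi(x,-1)\big)\in[-1,1].
\]
Let $\nu$ be the largest even integer not exceeding $d/k$, so that $v=\nu k/d\in[1/2,1]$. Let $b_1,\dots,b_\nu$ be independent copies of $b$. Averaging over a uniform $w$,
\[
\E_w\Delta(w)^\nu\le\PP(b_1+\dots+b_\nu=0\bmod2)=\Big(\frac{1+(1-2k/d)^\nu}2\Big)^d\le(e^{-v}\cosh v)^d\le e^{-\nu k/2}.
\]
As $k\ge4\log N$, Markov's inequality gives $\PP_w(|\Delta(w)|>N^{-1/2})\le e^{-\nu k/4}\le e^{-d/8}$.

Let the oracle return the null mean whenever this is allowed. Suppose that the algorithm makes at most $Q$ queries and outputs $f$. Let $f_0$ be its output, for the same internal randomness, when every answer is the null mean. By a union bound, $f=f_0$ except with probability $Qe^{-d/8}$. The function $f_0$ is independent of $w$, and $\E_w(-1)^{w^\top b}=0$ unless $b=0$. Averaging over $w$, we get
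\[
\E[yf(x)]\le\PP(b=0)+2Qe^{-d/8}\le\eps+2Qe^{-d/8}.
\]
By \eqref{eq_gain}, an excess risk of at most $\eps$ requires $\E[yf(x)]\ge3\eps$. Hence $Q\ge\eps e^{d/8}\ge\exp(c\Lambda_p)$.

\emph{Upper bound in (i).} This is mirror descent with statistical queries, as in \cite{fgv}. Use the dictionary of Proposition~\ref{prop_laplace} with $s$ from \eqref{eq_s}. By \eqref{eq_approx}, each $h\circ g$ is within $7\eps$ in mean of a convex combination of the $2M$ functions $\pm3A\psi_k$.

Run EWA on these functions for $R=\lceil A^2\eps^{-2}\log(2M)\rceil$ rounds. If $v(x)$ is the current mixture, define $\hat y(x)$ and $r(x,y)$ as in Algorithm~\ref{algo}. Give the experts the losses $\pm\E[r(x,y)\psi_k(x)]$, as estimated by $M$ queries and truncated to $[-1,1]$. Output the average of the $R$ functions $\hat y$. By convexity, \eqref{eq_lin} and Lemma~\ref{lem_ewa}, its expected excess risk is at most
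\[
7\eps+3A\sqrt{2\log(2M)/R}+6AN^{-1/2}\le C\eps,
\]
since $A\le2N^{1/8}$ and $N\ge\eps^{-3}$. The number of queries is $MR\le\exp(C\Lambda_p)$.

\emph{Part (ii).} Feed $N$ samples to the learner, as $T$ tasks of $n$ rounds, and compute $Y=N^{-1}\sum_{t,i}\hat y_{t,i}y_{t,i}\in[-1,1]$. For every secret, \eqref{eq_gain} and the regret bound give $\E Y\ge3\eps$. Hence $\PP(Y\ge\eps)\ge2\eps$. For null samples, Azuma's inequality gives $\PP(Y\ge\eps)\le e^{-N\eps^2/2}\le e^{-1/(2\eps)}$.

Repeat the experiment $\lceil1/\eps\rceil$ times on fresh samples, and accept if $Y\ge\eps$ at least once. This test accepts parity samples with probability at least $1-e^{-2}$, and null samples with probability tending to zero with $\eps$. It uses at most $N^2\le e^{k/C_0}$ samples. Its running time is at most $\mathrm{poly}(d)$ times that of the learner. By Assumption~\ref{assum_lpn}, the learner therefore needs
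\[
\exp(c_0d/\log d)/\mathrm{poly}(d)\ge\exp\big(c\Lambda_p/\log(1/\eps)\big)
\]
bit operations. \qed

\end{document}
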